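# Sharp capacity limits for molecular circuit receivers in the linear noise model

Claude

*Autonomous unpublished manuscript*

## Abstract

A molecular circuit receiver uses chemical reactions to turn signalling molecules into an output signal. Chou compared the capacities of several such circuits in a linear noise model. The aim of this paper is to find the best capacity that any circuit can have in that model. We consider a single-voxel receiver at a stable operating point, in a medium that loses molecules, with no bound on the reaction rates. Given a finite set of permitted stoichiometries that includes degradation of the signalling molecule, we determine the supremum of the capacity over all rate laws. It depends on the set through one number, the length of its longest elementary pathway.

We then maximise this length when $m$ species are stoichiometrically linked to the signalling molecule. The smallest gap to the capacity of an unrestricted receiver is asymptotic to $\beta/m$ for conversion circuits, $\beta/2^m$ for circuits in which a molecule may split in two, and $3\beta/(m2^m)$ for bimolecular circuits, with the same explicit constant $\beta$. Explicit mass-action circuits achieve all three rates. Regulation by any number of further species cannot improve them.

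## 1 Introduction

In diffusion-based molecular communication, a transmitter varies its emission rate of signalling molecules, and reactions in the receiver convert these molecules into an output. Both diffusion and the reactions add noise. Chou [1] gave a general model of such a link, computed its Gaussian capacity from the gain and noise spectra, and showed numerically that the choice of reactions matters. Later work found further circuits that raise the capacity [2].

These comparisons leave open how much can be gained by a better circuit, and how large that circuit has to be. A direct search is difficult, because the reactions, their rate laws and their feedback connections can all vary. We reduce the search to a problem about integer matrices and then solve that problem, exactly for some classes of circuits and asymptotically for the others. Our contributions are:

- We determine the supremum of the capacity over all rate laws for a given set of stoichiometries that includes degradation of the signalling molecule (Theorem 1). The underlying bound on the gain-to-noise ratio holds at every frequency.
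- We find the longest elementary pathway on $m$ species when each reaction changes a bounded number of molecules (Theorem 2). The answer is exact if a reaction removes at most one molecule. For bimolecular reactions it is asymptotic to $m2^m/3$.
- We obtain the sharp rate at which the best capacity approaches its limit as $m$ grows, and give mass-action circuits that achieve this rate (Theorem 3).

Throughout, *capacity* means the water-filling capacity of the linear noise model, as in [1]. The receiver occupies one voxel, its operating point is stable, and its rate constants may be arbitrarily large.

Sections 2 and 3 describe the medium and the receivers, and Section 4 combines them. Section 5 relates capacity to pathway length, and Section 6 finds the longest pathways. Section 7 compares the resulting receivers with those of [1]. Related work is discussed in Section 8, and Section 9 concludes.

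## 2 Modelling the transmission medium and transmitter

The medium is a finite set of voxels. A signalling molecule $L$ moves from voxel $v$ to $w$ at rate $d_{vw}\ge0$, where $w$ may also be the exterior $\partial$. In the absence of emission and reactions, the mean counts satisfy $\dot n=Hn$. We assume that every molecule eventually leaves the medium, so $H$ is Hurwitz, i.e. its eigenvalues have negative real parts.

The transmitter is in voxel $T$ and the receiver is in voxel $R\ne T$. As in [1], the emission rate $u(t)$ is a stationary Gaussian process with mean $c>0$, and its fluctuation has spectrum $\Phi_u$. We write $e_v$ for a unit vector and $\mathbf 1$ for a vector of ones.

Let $\tau$ be the first time that a molecule is in $R$. Define

$$
f_v(\omega)=\mathbb E_v[e^{-i\omega\tau};\,\tau<\infty],\qquad F=f_T,\qquad p=F(0),
$$

so that $f_R=1$ and $f_\partial=0$. We assume $0<p<1$. Note that $|F|\le p$, and that $F(\omega)\to0$ as $|\omega|\to\infty$. Conditioning on the first move gives

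$$
f^\top(i\omega I-H)=\kappa\, e_R^\top,\qquad
\kappa(\omega)=i\omega+\sum_w d_{Rw}\bigl(1-f_w(\omega)\bigr). \tag{1}
$$

Since $i\omega I-H$ is invertible, $\kappa\neq0$. Since $|f_w(\omega)|\le f_w(0)$, we have

$$
\operatorname{Re}\kappa(\omega)\ge\kappa_0:=\kappa(0)>0. \tag{2}
$$

In the notation of [1], $F=H_{RT}/H_{RR}$ and $\kappa=1/H_{RR}$.

## 3 General receiver model

### 3.1 Core and pathways

A receiver consists of finitely many reactions in voxel $R$. They involve $L$ and finitely many species that cannot leave the voxel, one of which is the output $X$. Reaction $j$ has a jump vector $q_j$, which is its net change of the counts, and a rate $W_j\ge0$. The rate may be any function of the counts in voxel $R$ that is differentiable at the operating point. We use $e_L$ and $e_R$ for the same coordinate, the count of $L$ in voxel $R$.

The *core* is the smallest set of species containing $L$ such that each jump vector is supported either inside it or outside it. Species outside the core may sense the core and regulate its reactions in any way.

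Let $\mathcal Q\subset\mathbb Z^m$ be a finite set containing $-e_L$. A *$\mathcal Q$-receiver* has at most $m$ core species, counting $L$, and its core jump vectors, padded with zeros, lie in $\mathcal Q$.

A *pathway* of $\mathcal Q$ is a vector $N=(N_q)_{q\in\mathcal Q}\ge0$ such that

$$
\sum_q N_q\,q=-e_L \tag{3}
$$

and the vectors $q$ with $N_q>0$ are linearly independent. Pathways are the vertices of the polyhedron defined by (3) and $N\ge0$. They are the elementary flux modes [3] that use the supply of $L$, scaled to consume one molecule. The *length* $|N|=\sum_qN_q$ is the number of reaction events per molecule consumed. We write $\Lambda(\mathcal Q)\ge1$ for the largest length.

Let $\mathcal Q_m(a,b)$ be the set of non-zero $q\in\mathbb Z^m$ whose negative entries sum to at least $-a$ and whose positive entries sum to at most $b$. We say that these jumps have *type* $(a,b)$, and put $\Lambda_m(a,b)=\Lambda(\mathcal Q_m(a,b))$.

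- Type $(1,1)$ covers conversion, degradation and catalytic production, with arbitrary regulation. It includes all five circuits of [1].
- Type $(1,2)$ also lets a molecule split in two.
- Type $(2,2)$ covers all bimolecular reactions, i.e. those with at most two reactants and at most two products.

### 3.2 Example cores

We describe two cores on the species $L,V_1,\dots,V_{m-1}$. In both, each species is the sole reactant of exactly one reaction. We order the species as their reactions are listed, and let $Q$ be the square matrix of jump vectors. Let $r_j$ be the number of molecules that reaction $j$ consumes, and put $K=\operatorname{diag}(r_jN_j)$. Then $QK$ is a Metzler matrix, i.e. its off-diagonal entries are non-negative.

**The cascade.** For $b\ge1$, take

$$
L\to bV_1,\qquad V_j\to bV_{j+1}\quad(1\le j\le m-2),\qquad V_{m-1}\to\emptyset .
$$

For $m=1$ the only reaction is $L\to\emptyset$. The jumps have type $(1,b)$, and $N=(1,b,\dots,b^{m-1})$ is a pathway. The matrix $QK$ is triangular and Hurwitz.

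**The abacus.** For $b\ge2$ and $m\ge3$, take

$$
\begin{aligned}
bV_j&\to(b-1)V_{j+1}+V_{j+2}\qquad(1\le j\le m-3),\\
bV_{m-2}&\to(b-1)V_{m-1}+\ell_2L,\\
bV_{m-1}&\to V_1+\ell_1L,\\
\ell_0L&\to bV_1,
\end{aligned}
$$

where $(\ell_0,\ell_1,\ell_2)$ is $(1,1,0)$ for odd $m$ and $(b-1,b-2,1)$ for even $m$. The jumps have type $(b,b)$. The reactions distribute molecules as Engel's probabilistic abacus [4] distributes chips, here for a walk that advances by one or two steps. Put

$$
N_j=\frac{b^m-(-1)^jb^{m-j}}{b+1},\qquad 0\le j\le m .
$$

Then $N_0=0$, the other $N_j$ are positive, and $bN_j+N_{j-1}=b^m$ for $1\le j\le m$. It follows that

$$
bN_j=(b-1)N_{j-1}+N_{j-2}\quad(2\le j\le m),\qquad bN_1=bN_m+N_{m-1}.
$$

Every $V_j$ is therefore balanced when reaction $j$ occurs $N_j$ times. We also have $N_m-N_{m-1}=(-1)^{m+1}$. Together with the recurrence at $j=m$, this gives $\ell_0N_m-\ell_1N_{m-1}-\ell_2N_{m-2}=1$. Hence $QN=-e_L$ for $N=(N_1,\dots,N_m)$.

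The matrix $QK$ is irreducible. By the Perron–Frobenius theorem, its rightmost eigenvalue $s$ is real and has a positive left eigenvector $z$. Since $s\,z^\top K^{-1}N=z^\top QN=-z_L<0$, the matrix $QK$ is Hurwitz. In particular $Q$ is invertible, so $N$ is a pathway. Its length is

$$
|N|=\frac{m\,b^m}{b+1}+\frac{b^m-(-1)^m}{(b+1)^2}. \tag{4}
$$

## 4 The complete system

Let $\bar n\ge0$ be a steady state of the medium and receiver under constant emission $c$. Let $\bar W_j$ be the rates and $A$ the Jacobian at $\bar n$. The deviation $x=n-\bar n$ is modelled by

$$
\dot x=Ax+\sum_jq_j\sqrt{\bar W_j}\,\gamma_j+e_T\,(u-c), \tag{5}
$$

where $j$ runs over all diffusion events and reactions, and the $\gamma_j$ are independent unit white noises. This is the model of [1], applied to the linearisation of the rates. For first-order mass-action circuits it gives the exact noise spectra of the discrete process [5]. In general it is the linear noise approximation.

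We assume that $A$ is Hurwitz on the span $\mathcal V$ of the jump vectors, which allows for conservation laws. The space $\mathcal V$ contains $e_v$ for every voxel $v$, because $H$ is invertible. On the complexification of $\mathcal V$, define $h(z)=e_X^\top(i\omega I-A)^{-1}z$. The transfer function, noise spectrum and gain-to-noise ratio are

$$
\Psi=h(e_T),\qquad \Phi_\eta=\sum_j\bar W_j|h(q_j)|^2,\qquad \Gamma=|\Psi|^2/\Phi_\eta,
$$

with $\Gamma=0$ wherever $\Psi=0$. For an input power $P>0$, the capacity is

$$
C[\Gamma]=\sup\Bigl\{\tfrac12\int\log(1+\Gamma\Phi_u)\,d\omega:\ \Phi_u\ge0,\ \int\Phi_u\,d\omega\le P\Bigr\}.
$$

For $\epsilon\ge0$ we define

$$
\Gamma_\epsilon(\omega)=\frac{|F(\omega)|^2}{c\,\bigl[(1+\epsilon)p-|F(\omega)|^2\bigr]},\qquad C_\epsilon=C[\Gamma_\epsilon]. \tag{6}
$$

The next lemma shows that the receiver affects $\Gamma$ only through the value of $\epsilon$, which we call its *excess noise*.

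**Lemma 1.** *Let $\phi$ be the net rate at which the reactions consume $L$ at the steady state. Then*

$$
\phi+\kappa_0\bar n_R=cp. \tag{7}
$$

*At every frequency with $\Psi\ne0$, we have $h(e_L)\neq0$ and $\Gamma=\Gamma_{\epsilon(\omega)}$, where*

$$
cp\,\epsilon(\omega)=\bar n_R\,(2\operatorname{Re}\kappa-\kappa_0)+\sum_{\text{reactions }j}\bar W_j\frac{|h(q_j)|^2}{|h(e_L)|^2}. \tag{8}
$$

*Proof.* The voxel counts satisfy $H\bar n=\phi e_R-ce_T$. Multiplying by $f(0)^\top$ and using (1) gives (7).

For a voxel $v\ne R$ we have $Ae_v=He_v$, so $h((i\omega I-H)e_v)=e_X^\top e_v=0$. The row vector $(h(e_v))_v$ is therefore a multiple of $e_R^\top(i\omega I-H)^{-1}$. By (1),

$$
h(e_v)=h(e_L)f_v\quad\text{for every voxel }v. \tag{9}
$$

In particular $\Psi=h(e_L)F$.

Let $|f|^2$ denote the vector with entries $|f_v|^2$, and let $*$ denote conjugation. Expanding the square and using (1),

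$$
\sum_wd_{vw}|f_w-f_v|^2=(H^\top|f|^2)_v-2\operatorname{Re}\bigl(f_v^*(H^\top f)_v\bigr)=(H^\top|f|^2)_v+2\operatorname{Re}\kappa\cdot 1_{v=R}.
$$

Multiply by $\bar n_v$ and sum over $v$. By (9), the diffusion events contribute $|h(e_L)|^2$ times

$$
\phi-c|F|^2+2\bar n_R\operatorname{Re}\kappa=c(p-|F|^2)+\bar n_R(2\operatorname{Re}\kappa-\kappa_0)
$$

to $\Phi_\eta$. Adding the contribution of the reactions gives (8). ∎

Equation (7) says that a molecule which reaches the receiver is eventually consumed or leaves for good. The first term of (8) is the cost of letting molecules leave. The second is the cost of processing them.

## 5 Information capacity

**Theorem 1.** *Consider the model of Sections 2–4, and let $\mathcal Q$ be a finite set containing $-e_L$. Put $\Lambda=\Lambda(\mathcal Q)$.*

1. *Every $\mathcal Q$-receiver satisfies $\Gamma(\omega)\le\Gamma_{1/\Lambda}(\omega)$ for all $\omega$.*
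2. *The supremum of the capacity over all $\mathcal Q$-receivers is $C_{1/\Lambda}$. It is approached by receivers in which $X$ is the only species outside the core and the mean output has any prescribed value $\alpha>0$.*
3. *If $N$ is the pathway of a cascade or an abacus, then $C_{1/|N|}$ is approached by mass-action receivers that consist of that core and $X$, again with mean output $\alpha$.*

### 5.1 Upper bound

Fix $\omega$ with $\Psi\ne0$. By (2), the first term of (8) is at least $\kappa_0\bar n_R$. If $\phi\le0$, then (7) gives $\epsilon\ge1\ge1/\Lambda$.

Suppose $\phi>0$. At the steady state, the core reactions satisfy $\sum_j\bar W_jq_j=-\phi e_L$. After merging reactions with equal jump vectors, $\bar W/\phi$ is thus a point of the polyhedron defined by (3). The linear function $N\mapsto\sum_qN_q|h(q)|^2$ is non-negative on the face of this polyhedron given by the jumps that the receiver uses. It therefore attains its minimum on that face at a vertex, which is a pathway $N$.

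For this pathway, $h(e_L)=-\sum_qN_qh(q)$. The Cauchy–Schwarz inequality gives

$$
|h(e_L)|^2\le|N|\sum_qN_q|h(q)|^2\le\frac{\Lambda}{\phi}\sum_{\text{reactions }j}\bar W_j|h(q_j)|^2 .
$$

Hence

$$
cp\,\epsilon\ge\kappa_0\bar n_R+\phi/\Lambda\ge cp/\Lambda .
$$

This proves part 1, and shows that the capacity is at most $C_{1/\Lambda}$. Note that the total number of reaction events per molecule does not appear. Futile cycles can make that number arbitrarily large without changing the bound.

### 5.2 Receivers that approach the bound

Let $N$ be a pathway. Discard the reactions and species that it does not use, and let $Q$ be the matrix of the remaining jump vectors. Its columns are independent and $QN=-e_L$. We will run these reactions quickly and let $X$ report their total rate.

**Rates.** For small $\delta>0$, give every core species the mean count $\delta c$. Put $\phi=c(p-\kappa_0\delta)$ and $\lambda=\phi/(\delta c)$, so that $\lambda\to\infty$ as $\delta\to0$. We use one of two choices.

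(a) For a general pathway, take the power-law rates

$$
W_j(n)=\phi N_j\prod_i\bigl(n_i/\delta c\bigr)^{-Q_{ij}/N_j},
$$

and put $K=-Q^\top$. Produce $X$ at rate $\lambda\sum_jW_j(n)$.

(b) For a cascade or an abacus, take the mass-action rates $W_j(n)=\phi N_j(n_j/\delta c)^{r_j}$, with $K$ as in Section 3.2. Produce $X$ by a first-order catalytic reaction $Y\to Y+X$ for each core species $Y$. The rate constant for the $j$-th species is $\lambda^2K_{jj}$.

In both cases the core rates have value $\phi N$ and gradient $\lambda K$ at the chosen counts. The production rate of $X$ has gradient $\lambda^2\mathbf 1^\top K$ and a positive value of order $\lambda$. Add $X\to\emptyset$, with its rate constant $k_-$ chosen so that $\bar n_X=\alpha$.

Define the voxel counts by $H\bar n=\phi e_R-ce_T$. The calculation that gave (7) shows $\bar n_R=\delta c$, as required. The other voxel counts are non-negative, because they are the steady state of the remaining voxels under non-negative inflows. We have thus specified a steady state.

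**Stability.** If $M$ is a Hurwitz Metzler matrix, there is a positive diagonal matrix $\Pi$ with $z^\top\Pi Mz<0$ for all real $z\neq0$ [6, Chapter 6]. In both cases there is consequently a positive diagonal $\Pi$ such that

$$
z^\top\Pi QKz<0\quad\text{for all non-zero }z\in\operatorname{im}Q. \tag{10}
$$

In case (b) we apply the cited result to $QK$. In case (a) we take $\Pi=I$. It follows from (10) that $KQ$ is invertible.

Choose such a diagonal matrix for $H$ as well, and scale it to agree with $\Pi$ in the shared coordinate $e_L$. Together, the two matrices define a diagonal quadratic form on the voxel and core coordinates.

The Jacobian on these coordinates is $A_0=H+\lambda QK$, with each term padded by zeros. Since $e_L\in\operatorname{im}Q$, the core part of every vector in $\mathcal V$ lies in $\operatorname{im}Q$. The quadratic form is therefore a strict Lyapunov function for $A_0$ on the span of the diffusion and core jumps. The species $X$ does not act on the core and only adds the eigenvalue $-k_-$. The operating point is stable.

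**Noise.** Put $g(z)=\lambda\mathbf 1^\top K(i\omega I-A_0)^{-1}z$. For vectors $z$ with no $X$ component,

$$
h(z)=\frac{\lambda g(z)}{i\omega+k_-},\qquad\text{while}\qquad h(e_X)=\frac1{i\omega+k_-}.
$$

Let $y_j=g(q_j)$, so that $g(e_L)=-y^\top N$. By (9) and (1), $g(He_R)=(i\omega-\kappa)g(e_L)$. Apply the identity $g((i\omega I-A_0)z)=\lambda\mathbf 1^\top Kz$ to each column of $Q$. This gives

$$
y^\top\bigl(KQ-\lambda^{-1}B\bigr)=-\mathbf 1^\top KQ,\qquad B=i\omega I+(i\omega-\kappa)Ne_L^\top Q .
$$

The matrices $B$ and $KQ$ do not depend on $\delta$. Hence $y\to-\mathbf 1$ as $\delta\to0$, for each fixed $\omega$.

The two kinds of jump of $X$ have rates of order $\lambda$, and $|h(e_X)/h(e_L)|^2$ is of order $\lambda^{-2}$. Equation (8) becomes

$$
cp\,\epsilon(\omega)=\delta c\,(2\operatorname{Re}\kappa-\kappa_0)+\phi\,\frac{\sum_jN_j|y_j|^2}{|y^\top N|^2}+O(\lambda^{-1})\ \longrightarrow\ \frac{cp}{|N|}.
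$$

Thus $\Gamma\to\Gamma_{1/|N|}$ pointwise. Fatou's lemma, applied for each fixed $\Phi_u$, shows that the limit inferior of the capacity is at least $C_{1/|N|}$. The reverse inequality follows as in Section 5.1, since $N$ is the only pathway of these reactions. Choice (a) with a longest pathway proves part 2, and choice (b) proves part 3. ∎

For fixed $\delta$, multiplying $c$ and $\alpha$ by a common factor multiplies all mean counts by that factor and leaves $\epsilon(\omega)$ unchanged. The construction therefore does not depend on using (5) at small counts.

## 6 Longest pathways

**Theorem 2.**

1. *For all $m,b\ge1$, we have $\Lambda_m(1,b)=1+b+\dots+b^{m-1}$.*
2. *For $b\ge2$ and $m\ge3$, we have $\Lambda_m(b,b)\le mb^{m-1}$ and*

$$
\frac{m\,b^m}{b+1}\le\Lambda_m(b,b)\le\Bigl(1+O_b\Bigl(\frac1{\log m}\Bigr)\Bigr)\frac{m\,b^m}{b+1}.
$$

The cascade and (4) give the lower bounds. We prove the upper bounds in Sections 6.1–6.4.

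### 6.1 Reactions that remove at most one molecule

Take a pathway of type $(1,b)$ and discard the unused reactions and species. By independence, there are at most as many reactions as species. By (3), every remaining species is consumed by some reaction, and each reaction consumes at most one species. Reactions and species are therefore in bijection.

Indexing both alike, (3) reads $N=e_L+YN$. Here $Y$ is a non-negative integer matrix with column sums at most $b$, and $I-Y$ is invertible.

Draw an arc $j\to i$ when $Y_{ij}>0$. Along an arc we have $N_i\ge N_j>0$. On a directed cycle all these inequalities would be equalities, so each row of $Y$ on the cycle would have a single non-zero entry, equal to one. The corresponding rows of $I-Y$ would sum to zero, which is impossible.

There is thus no cycle, and $Y^m=0$. Hence $N=\sum_{t<m}Y^te_L$ and $|N|\le\sum_{t<m}b^t$. This proves part 1.

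### 6.2 From pathways to random graphs

Take a pathway of type $(b,b)$. Complete its jump vectors to an invertible $m\times m$ matrix $Q$ by adding unit vectors. Let $\Delta_j$ be the absolute value of the minor that omits row $L$ and column $j$. By Cramer's rule, $|N|=\sum_j\Delta_j/|\det Q|$.

Form $\tilde Q$ by replacing row $L$ with minus the sum of the other rows. This leaves every $\Delta_j$ unchanged. Each column of $\tilde Q$ sums to zero, and its positive entries sum to at most $b$. We can therefore write it as a sum of exactly $b$ terms $e_v-e_w$, by pairing its positive units with its negative units and padding with $e_L-e_L$.

From each column, independently choose one of its $b$ terms uniformly at random, and regard it as an edge $\{v,w\}$. This gives a random multigraph $G$ with $m$ vertices and $m$ edges. Edge $j$ joins $v$ to another vertex with probability $|\tilde Q_{vj}|/b$.

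A reduced incidence matrix has determinant $\pm1$ for a spanning tree and $0$ otherwise. By multilinearity,

$$
\Delta_j\le b^{m-1}\Pr(G-j\text{ is a spanning tree}).
$$

If $G$ is connected, it has exactly one cycle, and $G-j$ is a spanning tree precisely when edge $j$ lies on it. Let $Z$ be the length of this cycle, with $Z=0$ if $G$ is disconnected. Then

$$
|N|\le b^{m-1}\,\mathbb EZ/|\det Q|. \tag{11}
$$

Since $Z\le m$, this proves $\Lambda_m(b,b)\le mb^{m-1}$. To obtain the sharp constant, we show that in the relevant case the cycle misses, on average, at least a fraction $1/(b+1)-o(1)$ of the vertices.

### 6.3 A bound for random maps

Let $U$ and $S$ be subsets of a set of $m$ vertices, and let $k\ge1$. Each $v\in U$ independently chooses a random successor $\sigma(v)$. Let $\mathcal D$ be the digraph of all arcs $v\to\sigma(v)$ that have positive probability.

A *$\sigma$-path* is a walk that follows the chosen arcs. Call a vertex *marked* if it ends a $\sigma$-path with $k$ arcs, or ends a $\sigma$-path with between $0$ and $k$ arcs that starts in $S$. The marked set $M$ contains $S$, and the successor of a marked vertex is marked.

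**Lemma 2.** *Suppose that each $\sigma(v)$ has at least two possible values, each with probability at least $1/b$. Suppose also that $\mathcal D$ has no directed cycle of length at most $bk$. Then*

$$
\mathbb E|M\cap U|\le\frac b{b+1}\Bigl[m+(2b+1)\Bigl(|S|+\frac mk\Bigr)\Bigr].
$$

*Proof.* Let $d(y)$ be the number of marked $v\in U$ with $\sigma(v)=y$, and put $\mu=\sum_y(d(y)-1)^+$. Then

$$
\mu=|M\cap U|-\#\{y:d(y)>0\}\le\#\{y\in M:d(y)=0\}. \tag{12}
$$

A marked vertex $y\notin S$ with $d(y)=0$ ends a $\sigma$-path with $k$ arcs whose earlier vertices are all unmarked. Each such path has $k+1$ distinct vertices. Paths for different $y$ are disjoint, because $y$ is the first marked vertex reached from any vertex of its path. Hence

$$
\mu\le|S|+m/k. \tag{13}
$$

Each $v\in U$ has an out-neighbour $s(v)$ that cannot be reached from any other out-neighbour of $v$ in at most $k$ arcs of $\mathcal D$. Otherwise, since $v$ has at most $b$ out-neighbours, we could join such walks into a closed walk of length at most $bk$.

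Fix $y$, and put $I=\{v\in U:s(v)=y\}$. Let $w\to y$ be any arc of $\mathcal D$. We claim that a walk with at most $k$ arcs that ends at $w$ contains no arc $v\to z$ with $v\in I$. If it did, there would be a walk from $z$ to $y$ with between $1$ and $k$ arcs. For $z=y$ this gives a short cycle, and for $z\ne y$ it contradicts the choice of $s(v)$.

By the claim, the values of $\sigma$ outside $I$ determine which in-neighbours of $y$ are marked. Condition on these values. Let $t=|I\cap M|$, and let $t'$ be the number of marked vertices outside $I$ that choose $y$. Then

$$
d(y)=t'+\xi_1+\dots+\xi_t,
$$

where the $\xi_i$ are independent indicators with means in $[1/b,\,1-1/b]$. Under this conditioning,

$$
t/b\le\Pr(d(y)=0)+2b\,\mathbb E(d(y)-1)^+. \tag{14}
$$

This is trivial for $t=0$. There are three other cases.

- If $t'\ge1$, the expectation is at least $t/b$.
- If $t'=0$ and $t=1$, the probability is at least $1/b$.
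- If $t'=0$ and $t\ge2$, then $(d(y)-1)^+\ge\xi_1(\xi_2+\dots+\xi_t)$. The expectation is at least $(t-1)/b^2\ge t/(2b^2)$.

Now remove the conditioning and sum (14) over $y$. The sets $I$ partition $U$. By the equality in (12), exactly $m-|M\cap U|+\mu$ vertices have $d(y)=0$. We obtain

$$
\tfrac1b\,\mathbb E|M\cap U|\le m-\mathbb E|M\cap U|+(2b+1)\,\mathbb E\mu .
$$

The lemma follows from (13). ∎

### 6.4 The sharp constant

We return to the graph $G$ of Section 6.2. If $|\det Q|\ge2$, or if $G$ is connected with probability at most $1/2$, then (11) gives $|N|\le mb^{m-1}/2\le mb^m/(b+1)$. We may therefore assume

$$
|\det Q|=1,\qquad\Pr(G\text{ is connected})>1/2. \tag{15}
$$

We show that (15) forces almost all of $G$ to be a random map as in Lemma 2. Take $m$ large and put $k=\lfloor\log m/(2b\log b)\rfloor$, so that $b^{bk}\le\sqrt m$.

**Step 1: at most one column of $\tilde Q$ is divisible by $b$.** If two were, every $\Delta_j$ would be divisible by $b$. Expanding along row $L$, so would $\det Q$, contrary to (15).

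**Step 2: almost every row of $\tilde Q$ has an entry $\pm b$.** The matrix has at most $2bm$ non-zero entries, so at most $2bm/k$ rows have more than $k$ of them.

Call a row *light* if it has at most $k$ non-zero entries and none is $\pm b$. The vertex of a light row is joined to no other vertex with probability

$$
\prod_j\bigl(1-|\tilde Q_{vj}|/b\bigr)\ge b^{-k}.
$$

The support of a light row meets the supports of at most $(2b-1)k$ other rows. We can thus greedily select at least a fraction $1/(2bk)$ of the light rows with pairwise disjoint supports. Their isolation events are independent.

If $t$ rows are selected, (15) gives $(1-b^{-k})^t>1/2$, so $t\le b^k$. There are consequently at most $2bkb^k$ light rows. In total, all but $O_b(m/\log m)$ rows have an entry $\pm b$.

**Step 3: defining the map.** Let $U_0$ be the set of vertices $v$ that have an entry $\pm b$ in a column not divisible by $b$. Assign one such column to each $v\in U_0$. Such a column has only one entry $\pm b$, so different vertices receive different columns.

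The edge of the column assigned to $v$ always joins $v$ to another vertex, which we call $\sigma(v)$. It has at least two possible values, each with probability at least $1/b$. A column divisible by $b$ has at most two non-zero entries, so Steps 1 and 2 give $m-|U_0|=O_b(m/\log m)$.

**Step 4: removing short cycles.** In the digraph of possible arcs, take a maximal family of vertex-disjoint directed cycles of length at most $bk$. Suppose it has $t$ members. They occur in $G$ independently, each with probability at least $m^{-1/2}$.

A connected $G$ contains at most one of them. If we split the family into two halves, one half then has no member in $G$. By (15),

$$
\tfrac12<2\exp\bigl(-\lfloor t/2\rfloor/\sqrt m\bigr),
$$

so $t=O(\sqrt m)$. Delete the vertices of these cycles from $U_0$ to obtain $U$. Then $m-|U|=O_b(m/\log m)$. By maximality, the restriction of $\sigma$ to $U$ satisfies the hypotheses of Lemma 2.

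**Step 5: the cycle of $G$ is marked.** There are $m-|U|$ columns not assigned to a vertex of $U$. Let $S$ consist of $L$ and the supports of these columns. Then $|S|=O_b(m/\log m)$, and $S$ contains the ends of every unassigned edge.

Suppose that $G$ is connected, and direct each assigned edge from $v$ to $\sigma(v)$. No vertex has two outgoing edges. If the cycle of $G$ contains no unassigned edge, it is therefore a directed cycle, and all its vertices are marked.

Otherwise, deleting the unassigned edges cuts the cycle into paths with both ends in $S$. On each path, all edges point towards a single vertex, again because no vertex has two outgoing edges. Every vertex of the path can thus be reached from an end by following $\sigma$, and is marked.

In both cases $Z\le|M|\le|M\cap U|+m-|U|$. Lemma 2 gives

$$
\mathbb EZ\le\frac{b}{b+1}\,m+O_b\Bigl(\frac m{\log m}\Bigr).
$$

Substituting into (11) completes the proof of Theorem 2. ∎

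### 6.5 Capacity against the number of species

Let $C^*_m(a,b)$ be the supremum of the capacity over all $\mathcal Q_m(a,b)$-receivers. Let $\Phi_0=(\theta-1/\Gamma_0)^+$ be the water-filling spectrum for $\Gamma_0$, where the level $\theta$ is chosen so that $\int\Phi_0\,d\omega=P$. Define

$$
\beta=\frac1{2\theta}\int\frac{p\,\Phi_0(\omega)}{p-|F(\omega)|^2}\,d\omega\ \in(0,\infty).
$$

**Theorem 3.** *In the model of Sections 2–4, fix the medium, $c$, $P$ and $b\ge2$. The supremum of the capacity over all receivers is $C_0$. As $m\to\infty$,*

$$
C_0-C_m^*(1,1)\sim\frac\beta m,\qquad
C_0-C_m^*(1,b)\sim\frac{(b-1)\beta}{b^m},\qquad
C_0-C_m^*(b,b)\sim\frac{(b+1)\beta}{m\,b^m}.
$$

*The same asymptotics hold if the receivers must have mass-action kinetics and no species outside the core except $X$.*

*Proof.* Let $\psi(t)=\log t-1+1/t$ for $t\ge1$, and $\psi(t)=0$ otherwise. The maximum of $\log(1+\Gamma\Phi)-\Phi/\theta$ over $\Phi\ge0$ is $\psi(\theta\Gamma)$. Hence

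$$
\frac12\int\log(1+\Gamma_\epsilon\Phi_0)\,d\omega\le C_\epsilon\le\frac P{2\theta}+\frac12\int\psi(\theta\Gamma_\epsilon)\,d\omega,
$$

with equality on both sides at $\epsilon=0$.

Both integrands vanish outside the bounded set $\{\theta\Gamma_0>1\}$, and their derivatives in $\epsilon$ are bounded in absolute value by $1/(1-p)$. At $\epsilon=0$, both derivatives equal $-(\Phi_0/\theta)\,p/(p-|F|^2)$. Dominated convergence gives $C_0-C_\epsilon\sim\beta\epsilon$ as $\epsilon\to0$.

The three formulas now follow from Theorems 1 and 2. The mass-action statement follows from part 3 of Theorem 1 and the pathway lengths in Section 3.2. Finally, Lemma 1 and (2) show that no receiver exceeds $C_0$. ∎

## 7 Numerical examples

### 7.1 The five earlier receivers

All five circuits of [1] have excess noise at least one, for any rate constants that give a stable operating point.

In the catalytic (CAT), regulated catalytic (CATREG) and incoherent feedforward (IFF) receivers, the core is $\{L\}$, so $\Lambda=1$. For reversible conversion (RC), the two jump vectors are opposite and neither can occur in a pathway. After $-e_L$ is added to the set, we again have $\Lambda=1$.

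For conversion plus degradation (CD), let $k_+$ and $k_-$ be the rate constants of $L\to X$ and $X\to\emptyset$. Applying the definition of $h$ to $(i\omega I-A)e_L$, and using (1) and (9), gives $h(e_L)=h(e_X)\,k_+/(k_++\kappa)$. Thus $|h(e_L)|\le|h(e_X)|$, and degradation alone contributes at least $\phi$ to (8). By (7), $\epsilon\ge1$. Moreover, $\epsilon\to1$ as $k_+\to\infty$.

The best gain-to-noise ratio that these five circuits can approach is therefore $\Gamma_1$. For $0\le\epsilon\le1$ and $F\ne0$, equation (6) gives

$$
\frac2{1+\epsilon}\le\frac{\Gamma_\epsilon}{\Gamma_1}\le\frac{2-p}{1-p}. \tag{16}
$$

On a long link $p$ is small, so the total room for improvement is close to a factor of two.

### 7.2 Cascade and abacus receivers

The smallest bimolecular abacus is

$$
2V_1\to V_2,\qquad 2V_2\to V_1+L,\qquad L\to2V_1 .
$$

Its reactions occur 4, 2 and 3 times for each molecule of $L$ consumed, so its excess noise approaches $1/9$. A conversion circuit needs nine core species to match this. The table lists pathway lengths for other sizes. The limiting excess noise is the reciprocal of the length.

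| Core species $m$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| Optimum for type $(1,1)$ | 3 | 4 | 5 | 6 | 10 |
| Optimum for type $(1,2)$ | 7 | 15 | 31 | 63 | 1023 |
| Abacus, type $(2,2)$ | 9 | 23 | 57 | 135 | 3527 |
| Upper bound $m2^{m-1}$ for type $(2,2)$ | 12 | 32 | 80 | 192 | 5120 |

By (16), the limiting gain-to-noise ratio of the abacus with five core species is at least $1.96\,\Gamma_1$ at every frequency.

## 8 Related work

The link model and the capacity criterion are due to Chou [1]; see also [7]. Awan and Chou [2] showed numerically that an enzymatic reaction cycle improves the capacity, and that more substrate improves it further. Their cycle does not consume the signalling molecule. In model (5) it therefore has $\phi=0$, and Lemma 1 bounds its capacity by $C_1$ for every amount of substrate. These papers analyse particular circuits, whereas Theorem 1 optimises over all rate laws.

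A similar factor of two is well known in concentration sensing. It separates the estimator of Berg and Purcell [8] from the maximum likelihood estimator of Endres and Wingreen [9]. The advantage of absorbing molecules over observing them is also known [10]. Lang et al. [11] showed that a receptor with a chain of $m$ signalling states approaches the noise factor $1+1/m$. Our cascade with $b=1$ and its catalytic readout use their idea.

The closest lower bounds concern a single Markov chain. Aldous and Shepp [12] proved that an absorption time with $m$ transient states has squared coefficient of variation at least $1/m$. Barato and Seifert [13] conjectured that the Fano factor of an enzyme is at least the reciprocal of its largest cycle length per product molecule. Pietzonka, Barato and Seifert [14] proved this by decomposing the stationary current into cycles.

Section 5.1 is a counterpart of that principle for general reaction networks coupled to diffusion, at all frequencies, with elementary flux modes in place of cycles. A cycle has length at most $m$, while Theorem 2 shows that a bimolecular pathway can have length asymptotic to $m2^m/3$. Elementary flux modes are also known to solve other optimisation problems with arbitrary kinetics [15]. Other bounds for nonlinear networks, such as [16, 17], concern stationary count fluctuations.

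The estimate $\Delta_j\le b^{m-1}$ in Section 6.2 is a case of Schinzel's inequality [18]. This bounds the absolute value of a real determinant by the product, over its columns, of the larger of the positive and negative masses of the column. Expanding such determinants into incidence matrices is a standard technique. It gives the bound $mb^{m-1}$. The further factor $b/(b+1)$ comes from Sections 6.3 and 6.4, and we are not aware of an earlier determination of this constant.

## 9 Conclusions and future work

In the linear noise model with unbounded rates, the best capacity of a single-voxel receiver is set by the longest pathway through which it can consume the signalling molecule. Regulation cannot improve on this limit. Allowing a molecule to split changes the approach to the unrestricted capacity from $1/m$ to $2^{-m}$, and bimolecular reactions gain a further factor asymptotic to $m/3$.

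Three questions remain open. We do not know whether the abacus length (4) equals $\Lambda_m(b,b)$ exactly, having proved only that their ratio tends to one. Our receivers approach the bound as their rates grow, and we have not determined the best capacity under a limit on speed or energy. Finally, our bounds concern model (5), and we make no claim about the Shannon capacity of the discrete reaction process at small counts.
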